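# The Price of a Finite Sampling Window in Quickest Change Detection with Observation-Switching Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quickest change detection in which a signal is observed through one of $n$ actions, chosen open-loop under a budget on the average observation-switching cost. Lau and Tay showed that a fixed finite-window policy can be replaced by one of window size one without changing its first-order delay. We ask what a short window loses against arbitrary open-loop schedules when the costs and the budget may vary with the false alarm level $\gamma$. Every policy is paired with the generalized likelihood ratio (GLR) CuSum, delay is measured by Lorden's criterion, and the best achievable delay is assumed to be $\gamma^{o(1)}$. We prove that the worst-case asymptotic delay ratio for window size one is exactly $n$, even when the cost is a sampling cost plus a symmetric switching cost. For such costs, window size two lowers the ratio to $O(\log^2 n\log\log n)$. No finite window lowers it to a constant: there is an instance with ultrametric switching costs and at most $2^n$ post-change hypotheses in which every window of size $o(\log\gamma)$ loses a factor $\Omega(\log n)$. For tree-metric switching costs, the worst-case ratio is $\Theta(\log n)$ for every fixed positive window size.

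## I. Introduction

In quickest change detection (QCD), the distribution of a signal changes at an unknown time, and an observer must raise an alarm soon afterwards while keeping the average run length (ARL) to false alarm above a level $\gamma$. Often the signal can be seen only through an action, such as the choice of a sensor or of a power mode, and moving between actions consumes resources. If there is no feedback to the sensors, the actions must be chosen without looking at the data.

Lau and Tay [1] formulated this problem with a constraint on the average observation-switching cost (AOSC). They considered open-loop policies of window size $W$, which are Markov chains of order $W$ on the actions, and proved that $W=1$ suffices among finite windows. Their argument fixes the policy and lets $\gamma\to\infty$. Detection then takes so long that only the frequencies of the actions affect the delay.

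When switching is expensive, the observer can afford only a few tours of the sensors during one detection delay, and the order of the actions matters. A chain may turn back halfway through a tour, or return to places it has just examined. We ask how much delay this forgetting can cost, and whether a longer window recovers it.

### A. Related Work

Three groups of earlier work are relevant. The first concerns QCD with controlled observations. Feedback policies with asymptotically optimal delay are given in [3]–[5], and switching costs in anomaly search are treated in [6]. Cao [7] shows, for a single stream, that a sampling budget of order $1/\log\gamma$ adds a first-order waiting term to the delay. These papers do not compare window sizes. In [1], an infinite-window schedule with ever longer runs is shown to have a cost and a long-run information rate that no window-one policy matches, and the case $W=\infty$ is left for future work. Lorden's criterion [2] penalizes unbounded runs, so that example does not measure the gap in delay.

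The second group concerns memory in Markov chains. Markov surveillance strategies are surveyed in [8]. Klaška et al. [9] show that memory can reduce the expected time to find an intruder, and that a sufficiently large finite memory approaches the optimum. The slowness of a memoryless walk on a path, and its analysis through cuts and electrical networks, are familiar from lifted chains [10] and online algorithms [11]. We use these ideas for window size one.

The third group supplies the tools for longer windows. Our window-two policy applies the rounding of Garg, Konjevod and Ravi [12], analyzed by a second moment as in [13], on a low-stretch tree [14], [15]. Our lower bound draws on the relation between hitting probabilities and energy [16], on capacitary inequalities of Maz'ya's type [17], and on the comparison of projections with Riesz energy [18]. We prove the versions that we need.

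### B. Our Contributions

We call the limiting ratio between the best delay with window size $W$ and the best open-loop delay the *price* of the window. Both delays are those of the GLR CuSum, under the assumptions of Section II. Our results are as follows.

1. The worst-case price of window size one is exactly $n$. The upper bound holds for every cost matrix. The matching examples have one post-change hypothesis and a symmetric switching cost proportional to $\log\gamma$. A fixed cost matrix already gives $n-1$.
2. For a sampling cost plus a symmetric switching cost, the price of window size two is $O(\log^2n\log\log n)$. If the switching cost is a metric, window size one achieves the same bound.
3. Every window of size $o(\log\gamma)$ has price $\Omega(\log n)$ in one instance, which has a fixed ultrametric cost and exponentially many hypotheses. This order is optimal for tree-metric costs.

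The upper bounds do not depend on the number of hypotheses.

Section II states the problem, and Section III expresses the delay in terms of the action sequence. Section IV treats window size one and Section V treats longer windows. Section VI concludes. The longer proofs are in the appendices.

*Notations:* We write $A^{i:j}=(A_i,\dots,A_j)$, $x^+=\max(x,0)$ and $x\wedge y=\min(x,y)$. The probability measure is $\mathbb P_{\nu,m}$ when the $m$-th change occurs at time $\nu$, and $\mathbb P_\infty$ when there is no change. Constants in bounds on the price are universal.

## II. Problem Formulation: The Price of a Window

The signal $X_1,X_2,\dots$ consists of independent vectors. Their density is $p_0$ before time $\nu$ and $p_m$ from time $\nu$ on, where $\nu\ge1$ and $m\in\{1,\dots,M\}$ are unknown. At time $t$ we choose $A_t\in\mathcal A=\{1,\dots,n\}$, where $n\ge2$, and observe $Y_t=A_t(X_t)$.

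We assume that the conditional densities $p_m(\cdot|a)$ and $p_0(\cdot|a)$ are mutually absolutely continuous, and that their log-likelihood ratio has finite variance under $p_m(\cdot|a)$. Its mean is the Kullback–Leibler divergence $I_m(a)$. We assume $\max_aI_m(a)>0$ for each $m$, and put $I_{\max}=\max_{m,a}I_m(a)$.

**Definition 1.** An *open-loop policy* $\pi$ is any law for $(A_t)_{t\ge1}$, with the actions independent of the signal. It has *window size* $W\ge1$ if it is a time-homogeneous Markov chain of order at most $W$.

Given a real cost matrix $\mathcal C$, let
$$\mathrm{AOSC}(\pi)=\limsup_{N\to\infty}\frac1N\,\mathbb E\sum_{t=1}^{N}\mathcal C[A_t,A_{t+1}].$$
As in [1], the alarm is raised by the GLR CuSum
$$\tau=\inf\Big\{t:\max_m\max_{1\le i\le t+1}\sum_{j=i}^t\log\frac{p_m(Y_j|A_j)}{p_0(Y_j|A_j)}>\log(M\gamma)\Big\}.$$
It has ARL at least $\gamma$ under every open-loop policy. Its worst-case average detection delay is
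$$\mathrm{WADD}(\pi)=\max_m\sup_{\nu\ge1}\operatorname{ess\,sup}\mathbb E_{\nu,m}\big[(\tau-\nu+1)^+\,\big|\,A^{1:\nu-1},Y^{1:\nu-1}\big].$$

We keep this stopping time throughout. If it were free, the budget would be vacuous, since a policy could overspend until a forced alarm near time $2\gamma$ and economize afterwards.

Let $\Delta_W$ be the infimum of $\mathrm{WADD}(\pi)$ over policies of window size $W$ with $\mathrm{AOSC}(\pi)\le\alpha$. Let $\Delta_\infty$ be the same infimum over all open-loop policies.

**Definition 2.** An *instance* consists of a fixed signal model and, for each $\gamma$, a cost matrix $\mathcal C$ and a budget $\alpha$, such that $\log\Delta_\infty=o(\log\gamma)$. The *price* of window size $W$ in the instance is $\limsup_{\gamma\to\infty}\Delta_W/\Delta_\infty$.

The growth condition says that the delay is far shorter than the time to a false alarm.

**Definition 3.** The costs are *symmetric* if
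$$\mathcal C[a,a']=s(a')+c(a,a'),$$
where $s$ is a real sampling cost and the switching cost satisfies $c(a,a')=c(a',a)\ge0$ and $c(a,a)=0$. They are *metric* if $c$ also satisfies the triangle inequality. They are *tree-metric* if $c$ is the restriction to $\mathcal A$ of the path distance in a weighted tree.

The activation and switching costs in the graph-signal experiments of [1] are metric. Every ultrametric is a tree metric, so hierarchical costs, such as those for changing sensor, cluster or site, are tree-metric.

Our lower bounds use the following *sensor model*, specified by a family of nonempty sets $G\subseteq\mathcal A$ called *groups*. Before the change, $X_t$ is standard Gaussian in $\mathbb R^n$. After it, the mean is $\sqrt2\,\mathbf 1_G$ for one group $G$. Action $a$ reads coordinate $a$, so $I_G(a)=\mathbf 1_G(a)$.

## III. Delay of the GLR CuSum for Arbitrary Open-Loop Policies

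Since the policy varies with $\gamma$, we need a delay estimate that is uniform over policies. For $b>0$, define
$$T_m(\nu,b)=\inf\Big\{k\ge1:\sum_{t=\nu}^{\nu+k-1}I_m(A_t)\ge b\Big\},$$
$$\mathcal T_\pi(b)=\max_m\sup_{\nu\ge1}\operatorname{ess\,sup}\mathbb E\big[T_m(\nu,b)\,\big|\,A^{1:\nu-1}\big].$$
We call $\mathcal T_\pi(b)$ the time needed to *collect* information $b$. It is at least $b/I_{\max}$. The bound $\mathcal T_\pi(b)$ on the conditional mean also holds when $\nu-1$ is a stopping time of the actions.

**Lemma 1.** *Fix the signal model and $\epsilon\in(0,1/2]$. For all sufficiently large $\gamma$, the following hold for every open-loop policy $\pi$.*

*(i) $\mathrm{WADD}(\pi)\le(1+\epsilon)\,\mathcal T_\pi((1+\epsilon)\log\gamma)$.*

*(ii) If $\mathrm{WADD}(\pi)\le\gamma^{\epsilon/8}$, then $\mathcal T_\pi((1-\epsilon)\log\gamma)\le(1+\epsilon)\,\mathrm{WADD}(\pi)$.*

*Proof:* See Appendix A.

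Thus, in any instance and for large $\gamma$, there is a policy $\pi^*$ with
$$\mathrm{AOSC}(\pi^*)\le\alpha,\qquad \mathcal T_{\pi^*}((1-\epsilon)\log\gamma)\le(1+\epsilon)^2\Delta_\infty.\tag{1}$$

## IV. Open-Loop Policies of Window Size One

The reduction in [1] replaces a policy by the chain with the same frequencies of consecutive pairs of actions. We first bound what this replacement loses when it is applied to an arbitrary policy.

**Proposition 1.** *Let $\pi^*$ be an open-loop policy with $D=\mathcal T_{\pi^*}(b)<\infty$. There is a policy $\pi$ of window size one such that $\mathrm{AOSC}(\pi)\le\mathrm{AOSC}(\pi^*)$ for every cost matrix and, for every $b'>0$,*
$$\mathcal T_\pi(b')\le(D+1)\Big(n-1+\frac{b'+I_{\max}}b\Big).$$

*Proof:* See Appendix B.

No other window-one design does better in the worst case. The example is a sensor with an active mode, a free sleep mode, and intermediate power modes that are cheap to traverse only in order.

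**Proposition 2.** *Let $n\ge2$.*

*(i) For each $\epsilon\in(0,1/2]$, there is an instance with $M=1$ and symmetric costs in which window size one has price at least $n(1-\epsilon)^2/(1+\epsilon)^3$.*

*(ii) There is an instance with $M=2$ and a fixed symmetric cost matrix in which it has price at least $n-1$.*

*Proof:* See Appendix C.

**Theorem 1.** *The supremum of the price of window size one over all instances with $n$ actions equals $n$. The same is true of the supremum over instances with symmetric costs.*

*Proof:* Apply Proposition 1 to the policy in (1), with $b=(1-\epsilon)\log\gamma$ and $b'=(1+\epsilon)\log\gamma$. Then apply Lemma 1(i), and let $\gamma\to\infty$ followed by $\epsilon\to0$. This bounds the price by $n$. Proposition 2(i) gives the reverse inequality. ∎

## V. Open-Loop Policies of Larger Window Size

### A. Window Size Two

A walker on a tree who remembers the last edge can carry out a depth-first search. To use this, we first replace the costs by a tree.

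Give the pairs of distinct actions lengths $\ell\ge0$. For a spanning tree $\mathsf T$ of $\mathcal A$, let $d_{\mathsf T}$ be the path distance with these edge lengths. We say that $\ell$ has *stretch* $\sigma\ge1$ if, for all weights $\mu\ge0$ on pairs, some spanning tree satisfies
$$\sum_e\mu(e)\,d_{\mathsf T}(e)\le\sigma\sum_e\mu(e)\,\ell(e).$$

**Lemma 2** (from [14], [15]). *Every $\ell$ has stretch $O(\log n\log\log n)$. Every tree metric has stretch $8$.*

*Proof:* By a limiting argument we may assume $\ell>0$ and $\sum\mu\ell=1$. Abraham and Neiman [14] prove that every connected weighted graph on $N$ vertices has a spanning tree in which the ratio of tree distance to edge length, averaged over the edges of the graph, is $O(\log N\log\log N)$.

Replace each pair $e$ by $1+\lfloor n^2\mu(e)\ell(e)\rfloor$ parallel paths, each made of two edges of length $\ell(e)/2$. The resulting graph has $O(n^2)$ vertices and edges. Its spanning tree induces a tree $\mathsf T$ on $\mathcal A$ with the same distances between actions. The two ratios on a path for $e$ sum to at least $2d_{\mathsf T}(e)/\ell(e)$. Summing over paths proves the first claim.

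Gupta [15] proves that a tree metric restricted to a subset is approximated from above, within a factor $8$, by a weighted tree on that subset. Lowering each edge weight to its value of $\ell$ proves the second claim. ∎

**Proposition 3.** *Let the costs be symmetric, and suppose that the lengths*
$$\ell(a,a')=c(a,a')+(s(a)-\alpha)^++(s(a')-\alpha)^+,\qquad a\ne a',$$
*have stretch $\sigma$. Let $\mathrm{AOSC}(\pi^*)\le\alpha$ and $n\le D=\mathcal T_{\pi^*}(b)<\infty$. Then there is a policy $\pi$ of window size two with*
$$\mathrm{AOSC}(\pi)\le\alpha,\qquad\mathcal T_\pi(2b)=O(\sigma D\log n).$$
*If the costs are metric, $\pi$ can be taken to have window size one.*

*Proof:* See Appendix D.

**Theorem 2.** *Consider instances with $n$ actions.*

*(i) For symmetric costs, the price of window size two is $O(\log^2n\log\log n)$.*

*(ii) For metric costs, the price of window size one is $O(\log^2n\log\log n)$.*

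*(iii) For tree-metric costs, the price of window size one is $O(\log n)$.*

*Proof:* Combine (1), Proposition 3 and Lemma 1(i) with $\epsilon=1/3$ and $b=\frac23\log\gamma$, and take $\sigma$ from Lemma 2. If $c$ is a tree metric, so is $\ell$: attach to each action $a$ a pendant edge of length $(s(a)-\alpha)^+$. ∎

A recent preprint [19] gives spanning trees of logarithmic stretch. That bound would remove the factor $\log\log n$, but we do not rely on it.

### B. A Lower Bound for Every Finite Window

Longer windows can store a great deal of information in the pattern of recent actions. A policy can also encode its plans in its choice of which sensor to visit. The next result shows that these devices cannot remove the logarithm.

**Theorem 3.** *There is a universal $c_0>0$ with the following property. For every $n\ge4$ there is an instance with $M\le2^n$, no sampling cost, a fixed ultrametric switching cost and a budget of order $1/\log\gamma$, such that*
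$$\liminf_{\gamma\to\infty}\frac{\Delta_{W(\gamma)}}{\Delta_\infty}\ge c_0\log n\qquad\text{whenever }W(\gamma)=o(\log\gamma).$$

*Proof:* See Appendix E.

The sensors form a square array, and the change affects a set that meets half of the rows or half of the columns. Sweeping a random row or column finds it quickly. A finite-window policy, however, forgets its past whenever it stays at a sensor long enough to gather useful evidence. This forces a second-moment bound on its visits to most of each line of the array, whatever the slope, and these bounds are expensive to satisfy together.

**Corollary 1.** *For every fixed $W\ge1$, the supremum of the price of window size $W$ over instances with $n$ actions and tree-metric costs is $\Theta(\log n)$.*

## VI. Conclusion and Future Work

When switching is scarce, the window size affects the leading term of the GLR CuSum delay. Window size one can lose a factor of exactly $n$. For symmetric costs, one more remembered action makes the loss polylogarithmic, while no finite window makes it bounded.

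Two questions remain. For general symmetric costs and $W\ge2$, we have located the worst-case price only between the orders $\log n$ and $\log^2n\log\log n$. For asymmetric costs, our only upper bound is $n$. We have not optimized the constants in Theorems 2 and 3, and these results concern orders of growth.

## Appendix A: Proof of Lemma 1

Conditionally on the actions, the observations are independent. Write $Z_{m,t}=\log\big(p_m(Y_t|A_t)/p_0(Y_t|A_t)\big)$. Since $I_m(a)=0$ forces this ratio to vanish almost surely, there is a constant $v$ such that its variance under $p_m(\cdot|a)$ is at most $vI_m(a)$. Below, $\delta$ denotes a quantity that tends to zero as $\gamma\to\infty$, uniformly in the policy.

(i) Let $b=(1+\epsilon)\log\gamma$. Divide the times from $\nu$ on into stages, each ending as soon as it has collected $b$ for hypothesis $m$. Given the actions, the sum of $Z_{m,t}$ over a stage has mean in $[b,b+I_{\max}]$ and variance $O(\log\gamma)$. By Chebyshev's inequality, it exceeds $\log(M\gamma)$ with probability at least $1-\delta$.

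Hence the $k$-th stage is needed with conditional probability at most $\delta^{k-1}$. Its expected length is at most $\mathcal T_\pi(b)$. The delay is therefore at most $\mathcal T_\pi(b)/(1-\delta)$.

(ii) We first find a constant $K$ such that, along any finite action sequence, all CuSum statistics stay below $K$ with positive $\mathbb P_\infty$-probability. Under $p_0(\cdot|a)$, each log-likelihood ratio either vanishes or has mean in $[-\infty,0)$. By the law of large numbers, there are $k$ and $K_0>0$ such that, for every $a$, a batch of $k$ samples is *good* with positive probability. Here good means that all $M$ sums are nonpositive and all terms are at most $K_0$.

Divide the uses of each action into consecutive batches, completing the last with dummy samples. A time interval contains at most two incomplete batches for each action. If all batches are good, every interval sum is therefore at most $K=2nkK_0$.

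Now fix $m$, $\nu$ and an action history of positive probability, and take an observation history with all batches good. For large $\gamma$, no alarm has yet occurred. Let
$$b=(1-\epsilon)\log\gamma,\qquad T=T_m(\nu,b),\qquad L=\lfloor\gamma^{\epsilon/4}\rfloor.$$
Condition on all actions, and consider the first $(T\wedge L)-1$ samples from time $\nu$. They collect less than $b$.

By Kolmogorov's inequality, with probability at least $1-\delta$ every interval sum of $Z_{m,t}$ among these samples is at most $b+\frac\epsilon4\log\gamma$. Products of the ratios $p_{m'}/p_m$ are martingales of mean one. By Ville's inequality and a union bound, every interval sum of $Z_{m',t}-Z_{m,t}$, for every $m'$, is at most $\frac\epsilon2\log\gamma$, except with probability $ML\gamma^{-\epsilon/2}\to0$.

On these events, all statistics stay below $K+(1-\epsilon/4)\log\gamma<\log(M\gamma)$, so $\tau-\nu+1\ge T\wedge L$. Consequently, for every action history,
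$$\mathbb E[T\wedge L\mid A^{1:\nu-1}]\le D':=\mathrm{WADD}(\pi)/(1-\delta).$$
In particular, $T>L$ has conditional probability at most $D'/L$, which tends to zero. Restarting the count every $L$ steps gives $\mathcal T_\pi(b)\le D'/(1-D'/L)$. ∎

## Appendix B: Proof of Proposition 1

Let $F(a,a')$ be a subsequential limit of $N^{-1}\sum_{t\le N}\mathbb P(A_t=a,A_{t+1}=a')$ under $\pi^*$. Its two marginals are the same distribution $q$. Let $\pi$ be the stationary chain on the support of $q$ with transition matrix $P(a,a')=F(a,a')/q(a)$. Then
$$\mathrm{AOSC}(\pi)=\sum_{a,a'}F(a,a')\,\mathcal C[a,a']\le\mathrm{AOSC}(\pi^*).$$

Fix $m$ and put $g=b/(D+1)-I_m$. For $U\subseteq\mathcal A$, let $\Phi(U)=F(U\times U^c)=F(U^c\times U)$. We claim that
$$\sum_{a\in U}q(a)g(a)\le b\,\Phi(U).\tag{2}$$

To see this, divide the times that $\pi^*$ spends in $U$ into pieces. A piece starts at the first uncovered time $t$ with $A_t\in U$. It ends at the end of the current stay in $U$ or at time $t+T_m(t+1,b)$, whichever is earlier. Whether a piece starts at $t$ is determined by $A^{1:t}$, so its conditional mean length is at most $D+1$.

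Every completed piece either ends with an exit from $U$ or collects at least $b$ within $U$. Counting the pieces that start by time $N$, dividing by $N$ and passing to the limit gives
$$q(U)\le(D+1)\Big(\Phi(U)+\frac1b\sum_{a\in U}q(a)I_m(a)\Big),$$
which is (2).

Every state of $\pi$ is recurrent. Fix a recurrence class $\mathcal R$ and $\beta\in(0,1)$. By the contraction principle, there is a function $h$ on $\mathcal R$ with
$$h=\max(0,\,g+\beta Ph).$$
Its minimum is zero. Otherwise, summing against $q$ and using (2) would give $0<(1-\beta)\sum_{\mathcal R}qh=\sum_{\mathcal R}qg\le0$.

Let $h_1<h_2$ be consecutive values of $h$, and let $U=\{a\in\mathcal R:h(a)\ge h_2\}$. On $U$ we have $h-Ph\le g$. Hence
$$\begin{aligned}b\,\Phi(U)&\ge\sum_{a\in U}q(a)(h-Ph)(a)\\&=\sum_{a\in U,\,a'\in\mathcal R\setminus U}\big(F(a',a)h(a)-F(a,a')h(a')\big)\ge(h_2-h_1)\Phi(U).\end{aligned}$$
Since $\Phi(U)>0$, every gap is at most $b$, and so $0\le h\le(n-1)b$. Letting $\beta\to1$ along a subsequence gives a function $h$ with these bounds and with $h\ge g+Ph$.

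Thus $h(A_t)+\sum_{j=\nu}^{t-1}g(A_j)$ is a supermartingale under $\pi$. Let $T=T_m(\nu,b')$. The first $T$ actions collect at most $b'+I_{\max}$, so stopping at time $\nu+(T\wedge k)$ gives
$$\frac b{D+1}\,\mathbb E[T\wedge k\mid A^{1:\nu-1}]\le(n-1)b+b'+I_{\max}.$$
Letting $k\to\infty$ completes the proof. ∎

## Appendix C: Proof of Proposition 2

For $k\ge1$, use the switching cost
$$c(a,a')=\begin{cases}k/2,&|a-a'|=1,\\2n^3k,&|a-a'|>1.\end{cases}$$
Consider an irreducible chain on a set of actions containing $1$ and $n$, with stationary distribution $q$ and pair distribution $F$. Let $u(a)$ be the probability of reaching $1$ before $n$ from $a$. Then $r=\sum_aF(n,a)u(a)$ is the rate of passages from $n$ to $1$. We first show that
$$\sum_{a,a'}F(a,a')c(a,a')\ge k(n-1)^2r.\tag{3}$$

The function $q\,(u-Pu)$ equals $-r$ at $n$, equals $r$ at $1$, and vanishes elsewhere. So for every $\psi$ with $\psi(1)=1$ and $\psi(n)=0$,
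$$r=\sum_{a,a'}F(a,a')\,\psi(a)\big(u(a)-u(a')\big).$$
Taking $\psi=u$ gives $r=\frac12\sum F(a,a')(u(a)-u(a'))^2$.

Now take $\psi(a)=(n-a)/(n-1)$. Let $S$ and $\Lambda$ be the masses of $F$ on $|a-a'|=1$ and on $|a-a'|>1$. Balance across each cut gives $|F(a,a+1)-F(a+1,a)|\le\Lambda$. Off the diagonal, $F$ is therefore a symmetric measure $F_0$ on neighboring pairs plus a nonnegative remainder of mass at most $n\Lambda$. It follows that
$$r\le\frac12\sum F_0(a,a')\big(\psi(a)-\psi(a')\big)\big(u(a)-u(a')\big)+n\Lambda\le\frac r2+\frac S{4(n-1)^2}+n\Lambda.$$
Thus $k(n-1)^2r\le kS/2+2n^3k\Lambda$, which is (3).

The AOSC of a finite-window policy is an average of the stationary costs of the recurrence classes that it reaches. A feasible policy therefore reaches, with positive probability, a class of cost at most $\alpha$.

(i) Use the sensor model with the single group $\{1\}$. Let $k=\lceil(1-\epsilon)\log\gamma\rceil$ and $\alpha=\epsilon$. Put $s(n)=0$ and $s(a)=1$ for $a<n$.

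Let $k'=\lceil(1+\epsilon)\log\gamma\rceil$. Consider the periodic schedule that spends $k'$ steps at $1$, moves through the actions in order to $n$, rests there, and returns in order. A period costs at most $nk'+2n$, so the period $L=\lceil(nk'+2n)/\epsilon\rceil$ is feasible. Any $L$ consecutive steps collect $k'$. By Lemma 1(i),
$$\Delta_\infty\le(1+o(1))(1+\epsilon)^2\,\frac{n\log\gamma}\epsilon.$$

For a feasible window-one policy $\pi$, take a class of cost at most $\epsilon$. It has $q(n)\ge1-\epsilon$. We may assume that it contains $1$, since otherwise the collection time is infinite. By (3),
$$q(1)+k(n-1)^2r\le\epsilon.$$
Starting at $n$, the mean number of visits to $n$ before reaching $1$ is $q(n)/r$. Each of the next $k-1$ returns to $1$ takes mean time $1/q(1)$. By the Cauchy–Schwarz inequality,
$$\begin{aligned}\mathcal T_\pi((1-\epsilon)\log\gamma)&\ge(1-\epsilon)\Big(1-\frac1k\Big)\Big(\frac1r+\frac k{q(1)}\Big)\\&\ge(1-\epsilon)\Big(1-\frac1k\Big)\frac{\big((n-1)\sqrt k+\sqrt k\big)^2}\epsilon=\frac{(1-\epsilon)(k-1)n^2}\epsilon.\end{aligned}$$
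Lemma 1(ii) now gives the stated price.

(ii) Take the groups $\{1\}$ and $\{n\}$, with $k=1$, $s=0$ and $\alpha=(\log\gamma)^{-2}$. Shuttling between the two ends with equal stays is feasible with period $(n-1)/\alpha+O(1)$. It collects $2\log\gamma$ for either group in time $(n-1)/(2\alpha)+O(\log\gamma)$.

A class of cost at most $\alpha$ must contain both ends for its collection time to be finite. Its mean commute time between them is $1/r$, which is at least $(n-1)^2/\alpha$ by (3). One of the two mean hitting times is at least half of this. Lemma 1 with $\epsilon\to0$ gives a price of at least $n-1$. ∎

## Appendix D: Proof of Proposition 3

**Step 1: A random block.** Let $L=\lceil2D\rceil$, and cut the action sequence of $\pi^*$ into consecutive blocks of length $L$. Take a subsequential limit of the averaged laws of the first $N$ blocks.

Since $c\ge0$, the expected sampling cost plus internal switching cost of the limiting block is at most $\alpha L$. By Markov's inequality, given its first action, the block collects $b$ for any specified $m$ with probability at least $1/2$. Condition on a first action $r$ for which the expected cost is at most $\alpha L$. We obtain a random block $B=(B_1,\dots,B_L)$ with $B_1=r$ and with both properties.

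**Step 2: A tree and a root.** Put $w=(s-\alpha)^+$ and $w^-=(\alpha-s)^+$, and let
$$\kappa=\mathbb E\Big[\sum_{t\le L}w(B_t)+\sum_{t<L}c(B_t,B_{t+1})\Big].$$
Let $v^*$ be an action of $B$ with the least sampling cost. The cost bound gives
$$\kappa\le\mathbb E\sum_{t\le L}w^-(B_t)\le L\,\mathbb Ew^-(v^*).$$

The expected $\ell$-length of the switches in $B$ is at most $2\kappa$. Choose a spanning tree $\mathsf T$ for which their expected $d_{\mathsf T}$-length is at most $2\sigma\kappa$. Then $\mathbb E[4\sigma Lw^-(v^*)-d_{\mathsf T}(r,v^*)]\ge2\sigma\kappa$. Hence some possible value $o$ of $v^*$ satisfies
$$4\sigma L\,w^-(o)\ge\kappa':=2\sigma\kappa+d_{\mathsf T}(r,o).\tag{4}$$
We have $s(o)\le\alpha$. This follows from (4) if $\kappa>0$, and from the definition of $\kappa$ if $\kappa=0$.

Root $\mathsf T$ at $o$. Write $y\preceq v$ if $y$ equals $v$ or descends from it, and let $[v,y]$ be the lowest common ancestor. Let $R$ be the smallest subtree containing $o$ and the actions of $B$. Its expected $\ell$-length is at most $\kappa'$.

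Put $x_v=\mathbb P(v\in R)$. Let $k_v$ be the number of occurrences of $v$ in $B$, and let $t_v=\mathbb Ek_v$. Then $x_o=1$, the numbers $x_v$ do not increase away from the root, and
$$\sum_{y\preceq v}t_y\le Lx_v.$$
Delete the vertices with $x_v<1/(4n)$. What remains is a subtree, and it contains $R$ with probability at least $3/4$. From now on, sums are over the remaining vertices. Put $H=1+\lfloor\log_2(4n)\rfloor$.

If nonnegative weights $z_y$ satisfy $\sum_{y\preceq u}z_y\le\lambda x_u$ for all $u$, then for every $v$,
$$\sum_y\frac{z_y}{x_{[v,y]}}\le2\lambda H.\tag{5}$$
Indeed, divide the ancestors of $v$, including $v$, into at most $H$ classes according to the interval $(2^{-i-1},2^{-i}]$ that contains their value of $x$. Let $u$ be the highest vertex of a class. Every $y$ with $[v,y]$ in this class has $y\preceq u$ and $x_{[v,y]}\ge x_u/2$. The class therefore contributes at most $2\lambda$.

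**Step 3: The policy.** The policy runs independent rounds. In each round, form a subtree $R'$ as in [12]. Include $o$, and include each child $y$ of an included vertex $v$ independently with probability $x_y/x_v$. Thus
$$\mathbb P(v,y\in R')=\frac{x_vx_y}{x_{[v,y]}}.$$
Traverse $R'$ depth-first, using a fixed order of the children. Spend $N_v$ steps at $v$ on the first visit and one step on each later return. The $N_v$ are independent geometric variables on $\{1,2,\dots\}$ with means
$$\mu_v=1+t_v/x_v\quad(v\ne o),\qquad\mu_o=1+t_o+12\sigma L.$$
A new round begins with a self-transition at $o$.

This policy has window size two. Suppose the last two actions are $(u,v)$.

- If $u=v$ or $u$ is the parent of $v$, remain at $v$ with probability $1-1/\mu_v$. Otherwise, test the children of $v$ in order and move to the first one included.
- If $u$ is a child of $v$, test the children that follow $u$ in the same way.

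In either case, if no tested child is included, move to the parent of $v$, or to $o$ when $v=o$. We start the chain from $(o,o)$.

**Step 4: The budget.** Subtract $\alpha$ from the cost of every step. Traversing an edge then costs at most its $\ell$-length, so edges contribute at most $2\kappa'$ per round in expectation. Self-transitions away from $o$ contribute at most $\sum_vt_vw(v)\le\kappa\le\kappa'$. The initial stay at $o$ contributes $-\mu_ow^-(o)$, which is at most $-3\kappa'$ by (4). The total is nonpositive, so $\mathrm{AOSC}(\pi)\le\alpha$ by the renewal-reward theorem.

**Step 5: The collection time.** Since $2n\le L$, a round has mean length at most $1+L+12\sigma L+2n\le15\sigma L$.

Given any history ending at $v$, the probability that some of the first stay at $y$ is still to come in the current round is at most $x_y/x_{[v,y]}$. Geometric stays are memoryless. By (5), the expected remainder of the round is at most
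$$2n+1+12\sigma L+\sum_y\frac{t_y}{x_{[v,y]}}\le14\sigma L+2LH.$$

Fix $m$. Let $E$ be the event that $B$ collects $b$ and uses no deleted vertex, so that $\mathbb P(E)\ge1/4$. Define
$$z_v=\mathbb E\Big[\mathbf 1_E\,\frac{I_m(v)k_v}{\sum_uI_m(u)k_u}\Big],\qquad Z=\sum_{v\in R'}\frac{z_vN_v}{x_v\mu_v},$$
where the fraction in $z_v$ is evaluated only on $E$. Then
$$z:=\sum_vz_v=\mathbb P(E),\qquad\sum_{y\preceq u}z_y\le x_u,\qquad z_v\le\frac{I_m(v)t_v}b.$$
As $x_v\mu_v\ge t_v$, a round collects at least $bZ$. We have $\mathbb EZ=z$. From $\mathbb EN_v^2\le2\mu_v^2$ and (5),
$$\mathbb EZ^2\le2\sum_{v,y}\frac{z_vz_y}{x_{[v,y]}}\le4Hz.$$
The Paley–Zygmund inequality gives $\mathbb P(Z\ge z/2)\ge z/(16H)$. Each round therefore collects $b/8$ with probability at least $1/(64H)$. Sixteen such rounds collect $2b$. By Wald's identity,
$$\mathcal T_\pi(2b)\le14\sigma L+2LH+1024H\cdot15\sigma L=O(\sigma D\log n).$$

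**Step 6: Metric costs.** Omit the later returns. After its stay at $v$, the policy now jumps to the next vertex of $R'$ in depth-first order, or starts a new round at $o$. The inclusion decisions that determine this jump have not been used earlier in the round. Its conditional law therefore depends only on $v$, and the window size is one.

For $v\ne y$, the triangle inequality gives $c(v,y)+w(y)\le d_{\mathsf T}(v,y)$. The jumps thus contribute at most twice the $\ell$-length of $R'$, and Step 4 still applies. The rounds are no longer than before and contain the same stays, so Step 5 also applies. ∎

## Appendix E: Proof of Theorem 3

**Step 1: The instance.** Let $d=\lfloor\log_4n\rfloor$ and $Q=2^d$. Identify $Q^2$ of the actions with $V=(\mathbb Z/Q\mathbb Z)^2$. For $x,y\in V$, let $j(x,y)$ be the largest $j\le d$ such that $x\equiv y\pmod{2^j}$ in both coordinates. Put
$$c(x,y)=2^{-j(x,y)}\qquad(x\ne y).$$
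Place each remaining action at distance $1$ from all others. This is an ultrametric.

Use the sensor model whose groups are the subsets of $V$ that meet at least $Q/2$ rows or at least $Q/2$ columns. Let $s=0$, $k=\lceil2\log\gamma\rceil$ and $\alpha=(d+1)/(Qk)$.

Consider the schedule that repeatedly chooses one of the $2Q$ rows and columns uniformly and sweeps it, spending $k$ steps at each point. Order the points so that every residue class modulo every $2^j$ is contiguous. A sweep then has $2^j$ switches of cost $2^{-j}$ for each $0\le j<d$. Moving to the next sweep costs at most $1$, so the schedule is feasible.

Each sweep meets a given group with probability at least $1/4$. The time to collect $k$ is thus at most $5Qk$, and Lemma 1(i) with $\epsilon=1/2$ gives
$$\Delta_\infty\le8Qk.\tag{6}$$

**Step 2: Hitting probabilities.** Let $\pi$ be a feasible policy of window size $W=o(\log\gamma)$. We show that $\mathrm{WADD}(\pi)=\Omega(dQk)$ when $d$ exceeds a universal constant. We may assume that $\mathrm{WADD}(\pi)\le dQk$. By Lemma 1(ii),
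$$L:=\big\lceil2\,\mathcal T_\pi(\tfrac12\log\gamma)\big\rceil\le4\,\mathrm{WADD}(\pi).\tag{7}$$
In particular, $\alpha L\le4d(d+1)$.

The last $W$ actions form a Markov chain $\xi_t$. Choose a recurrence class that is reached with positive probability and has cost at most $\alpha$, and run the chain in stationarity on this class. The collection time bound holds from each of its states.

Say that the chain is *parked at* $x$ when $\xi_t=(x,\dots,x)$. For each $x$ this is a single state. Every switch costs at least $2/Q$, so the expected number of unparked times among $L$ steps is at most $LW\alpha Q/2=o(\log\gamma)$.

For any group $G$, Markov's inequality shows that $L$ steps contain at least $\frac12\log\gamma$ actions from $G$ with probability at least $1/2$. The probability that this many steps are unparked tends to zero. For large $\gamma$, the chain therefore parks in $G$ within $L$ steps with probability at least $1/3$.

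Let $\zeta\ge1$ be an independent geometric variable of mean $L$. For any $G\subseteq V$, define
$$\operatorname{cap}(G)=\mathbb P(\text{the chain is parked in }G\text{ at some time }1\le t\le\zeta).$$
This set function is monotone and subadditive. Since $\mathbb P(\zeta\ge L)\ge1/e$, every group has $\operatorname{cap}(G)\ge1/9$.

**Step 3: Good rows and columns.** Let $\operatorname{rows}(U)$ be the number of rows that meet $U$. Choose $U\subseteq V$ to maximize
$$\operatorname{rows}(U)-10Q\operatorname{cap}(U).$$
Comparison with the empty set gives $\operatorname{cap}(U)\le1/10$. So $U$ is not a group, and it meets fewer than $Q/2$ rows. Call the other rows *good*. For any $G$, comparison with $U\cup G$ and subadditivity show that $G$ meets at most $10Q\operatorname{cap}(G)$ good rows.

Define good columns in the same way. Let $V^\circ$ consist of the points lying in a good row and a good column. Then $|V^\circ|\ge Q^2/4$. If $G\subseteq V^\circ$ has at most one point in each row, or at most one point in each column, then
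$$|G|\le10Q\operatorname{cap}(G).\tag{8}$$

**Step 4: A second-moment bound on lines.** For $x\in V^\circ$, let $K_x$ count the times $1\le t\le\zeta$ at which the chain is parked at $x$. By (8), $\mathbb EK_x>0$, so we may put $\lambda_x=K_x/\mathbb EK_x$.

A *line* is a set $\{(i,ai+a')\}_i$ or $\{(ai+a',i)\}_i$, with $a,a'\in\mathbb Z/Q\mathbb Z$. Counted with multiplicity, there are $2Q^2$ lines. For a line $\Lambda$, put $Z_\Lambda=\sum_{x\in\Lambda\cap V^\circ}\lambda_x$. We claim that
$$\mathbb EZ_\Lambda^2\le1600\,Q^2.\tag{9}$$

Write $Z_\Lambda=\sum_{t=1}^\zeta\varphi(\xi_t)$, where $\varphi$ equals $1/\mathbb EK_x$ at the state parked at $x\in\Lambda\cap V^\circ$ and vanishes elsewhere. The Markov property and the memorylessness of $\zeta$ allow us to define a function of the state alone,
$$u(\xi)=\mathbb E\Big[\sum_{i=t}^\zeta\varphi(\xi_i)\,\Big|\,\xi_t=\xi,\ \zeta\ge t\Big].$$
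Write $u(x)$ for its value at the state parked at $x$. Expanding the square and applying (8) to the level sets of $u$ in $\Lambda\cap V^\circ$ gives
$$\begin{aligned}\mathbb EZ_\Lambda^2&\le2\sum_{x\in\Lambda\cap V^\circ}u(x)=2\int_0^\infty\big|\{x\in\Lambda\cap V^\circ:u(x)>\theta\}\big|\,d\theta\\&\le20Q\ \mathbb E\max_{t\le\zeta}u(\xi_t).\end{aligned}$$

Let $\mathcal F_t$ be generated by $\xi_i$ and $\mathbf 1\{\zeta\ge i\}$ for $i\le t$. On $\{t\le\zeta\}$ we have $u(\xi_t)\le\mathbb E[Z_\Lambda|\mathcal F_t]$. By Doob's inequality, the expected maximum is at most $2(\mathbb EZ_\Lambda^2)^{1/2}$. The second moment is finite because $\varphi$ is bounded and $\zeta$ is geometric, so (9) follows.

**Step 5: Summing over lines.** Any two points $x,y\in V$ lie together on at least $2^{j(x,y)}$ lines. Indeed, if $x\ne y$ and $j=j(x,y)$, one coordinate difference is an odd multiple of $2^j$ and the other is a multiple of $2^j$. The congruence for the slope then has $2^j$ solutions. A single point lies on $2Q$ lines. Moreover,
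$$2^{j(x,y)}\ge\frac12\sum_{i=1}^d2^i\,\mathbf 1\{x\equiv y\ (\mathrm{mod}\ 2^i)\}.$$

Let $S=\sum_{x\in V^\circ}\lambda_x$, and let $N_i$ be the number of residue classes of $V$ modulo $2^i$ visited by $A^{1:\zeta}$. If $S>0$, the Cauchy–Schwarz inequality over the visited classes gives
$$\sum_\Lambda Z_\Lambda^2\ge\frac12\sum_{i=1}^d2^i\sum_{\text{classes }J\text{ mod }2^i}\Big(\sum_{x\in J\cap V^\circ}\lambda_x\Big)^2\ge\frac{S^2}2\sum_{i=1}^d\frac{2^i}{N_i}.$$

Let $\Gamma=\sum_{t<\zeta}c(A_t,A_{t+1})$, so that $\mathbb E\Gamma\le\alpha L$. Regard each action outside $V$ as a class of its own. A switch costs at least the sum of $2^{-i}$ over the levels $i$ at which it changes class. Therefore $\sum_{i=1}^d2^{-i}N_i\le\Gamma+1$. Another application of Cauchy–Schwarz gives
$$\sum_\Lambda Z_\Lambda^2\ge\frac{d^2S^2}{2(\Gamma+1)},$$
which also holds when $S=0$.

Take expectations, and use (9), $\mathbb ES=|V^\circ|$ and Cauchy–Schwarz once more:
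$$3200\,Q^4\ge\frac{d^2(\mathbb ES)^2}{2(\mathbb E\Gamma+1)}\ge\frac{d^2Q^4}{32(\alpha L+1)}.$$
Thus $\alpha L+1\ge d^2/102400$. When $d$ exceeds a universal constant, this gives $L=\Omega(d^2/\alpha)=\Omega(dQk)$. Together with (6) and (7), it yields $\Delta_W/\Delta_\infty=\Omega(d)$. For the remaining values of $d$, the trivial bound $\Delta_W\ge\Delta_\infty$ suffices after decreasing $c_0$. ∎

## References

[1] T. S. Lau and W. P. Tay, "Asymptotically optimal sampling policy for quickest change detection with observation-switching cost," arXiv:1912.11693.

[2] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, 1971.

[3] T. Banerjee and V. V. Veeravalli, "Data-efficient minimax quickest change detection with composite post-change distribution," *IEEE Trans. Inf. Theory*, 2015.

[4] Q. Xu, Y. Mei, and G. V. Moustakides, "Optimum multi-stream sequential change-point detection with sampling control," *IEEE Trans. Inf. Theory*, 2021.

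[5] V. V. Veeravalli, G. Fellouris, and G. V. Moustakides, "Quickest change detection with controlled sensing," *IEEE J. Sel. Areas Inf. Theory*, 2024.

[6] T. Lambez and K. Cohen, "Anomaly search with multiple plays under delay and switching costs," arXiv:2108.03082.

[7] Y. Cao, "The first-order value of free covariates in budgeted risk monitoring," arXiv:2611.00576.

[8] X. Duan and F. Bullo, "Markov chain-based stochastic strategies for robotic surveillance," arXiv:2008.09050.

[9] D. Klaška, A. Kučera, V. Musil, and V. Řehák, "Minimizing expected intrusion detection time in adversarial patrolling," arXiv:2202.01095.

[10] F. Chen, L. Lovász, and I. Pak, "Lifting Markov chains to speed up mixing," in *Proc. ACM STOC*, 1999.

[11] D. Coppersmith, P. Doyle, P. Raghavan, and M. Snir, "Random walks on weighted graphs and applications to on-line algorithms," *J. ACM*, 1993.

[12] N. Garg, G. Konjevod, and R. Ravi, "A polylogarithmic approximation algorithm for the group Steiner tree problem," *J. Algorithms*, 2000.

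[13] R. Lyons, "Random walks, capacity and percolation on trees," *Ann. Probab.*, 1992.

[14] I. Abraham and O. Neiman, "Using petal-decompositions to build a low stretch spanning tree," *SIAM J. Comput.*, 2019.

[15] A. Gupta, "Steiner points in tree metrics don't (really) help," in *Proc. ACM-SIAM SODA*, 2001.

[16] I. Benjamini, R. Pemantle, and Y. Peres, "Martin capacity for Markov chains," *Ann. Probab.*, 1995.

[17] V. Maz'ya, *Sobolev Spaces*. Springer, 1985.

[18] P. Mattila, "Orthogonal projections, Riesz capacities, and Minkowski content," *Indiana Univ. Math. J.*, 1990.

[19] M. Hajiaghayi, "Logarithmic embeddings into probabilistic spanning trees for distances and capacities," arXiv:2611.05189.
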